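# Learning Small Ensembles and Rule Models over Large Domains: Hardness and Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decision sets, decision lists, binary decision diagrams, and tree ensembles all classify data by comparing features with thresholds. Finding a smallest such model is fixed-parameter tractable (FPT) in $s+\delta_{max}+D_{max}$, where $s$ is the model size, $\delta_{max}$ is the largest number of features in which two differently labeled examples differ, and $D_{max}$ is the domain size. For a single decision tree, $D_{max}$ can be dropped, and it has been open whether the same holds for the other models. We show that it does not: each of them is W[1]-hard to learn, parameterized by $s$, with only four features, and ETH excludes time $f(s)|E|^{o(s)}$ on a data set $E$. For ensembles with a prescribed number of trees, no FPT algorithm can even guarantee size polynomial in the optimum, unless FPT = W[1]. With two features, we determine the best exponent achievable in polynomial time. If an ensemble of size $s$ with a fixed number of trees exists, then we find one of size $O(s^{3/2})$ with the same number of trees, while size $s^{3/2-\varepsilon}$ is NP-hard to achieve already for five trees.

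## 1 Introduction

Many standard classifiers for tabular data are built from tests that compare one feature with a threshold. Besides decision trees, these include decision sets, decision lists [16], binary decision diagrams, and majority votes of trees such as random forests [3]. A model with few tests is easier to inspect and needs less data to generalize, so one would like to find a smallest model that fits the training data. This task is NP-hard already for trees [9].

Parameterized complexity helps to identify the properties of the data that cause this hardness. The input is a *classification instance* (CI) $E$, which is a set of positive and negative examples, together with a size bound $s$. The usual parameters are $s$, the number $d$ of features, the largest number $D_{max}$ of values that a feature takes, and the largest number $\delta_{max}\le d$ of features in which a positive and a negative example differ.

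Among these parameters, $D_{max}$ is the hardest to justify, because a single numerical feature can take as many values as there are examples. We ask which models can be learned efficiently without a bound on it.

**Previous Work.** Ordyniak and Szeider [14] proved that learning a smallest decision tree is FPT in $s+\delta_{max}+D_{max}$, and Eiben et al. [6] removed $D_{max}$ from this parameter. Kobourov et al. [10] showed that the problem is FPT in $s+d$ and is solvable in polynomial time for every fixed $d$. If misclassifications are allowed, then it becomes W[1]-hard in $s$ for constant $\delta_{max}$ and unbounded $d$ [7, 8].

Komusiewicz et al. [11] gave an algorithm for tree ensembles that runs in time $(4\delta_{max}D_{max}s)^s$ times a polynomial. Ordyniak, Paesani, Rychlicki, and Szeider [13] obtained FPT algorithms over bounded domains for decision sets, decision lists, binary decision diagrams, and their ensembles. They left open whether the result of Eiben et al. extends to decision sets, lists, and diagrams. The same question arises for tree ensembles, for which, to our knowledge, not even NP-hardness was known for a constant number of features.

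Two related problems have been studied in the plane. Covering the positive examples by few boxes that avoid the negative ones is NP-hard [1], and separating the two classes by few axis-parallel lines is FPT [12].

**Our Contribution.** We first answer the question negatively for all four kinds of model. An *$\ell$-ensemble* is a majority vote of $\ell$ decision trees, and $\mathcal M$-Size asks whether some model of size at most $s$ from the class $\mathcal M$ classifies $E$. Formal definitions are in Section 2.

**Theorem 1.1.** *Let $\mathcal M$ be the class of decision sets, of decision lists, of binary decision diagrams, or of $\ell$-ensembles for a fixed $\ell\ge2$. Then $\mathcal M$-Size is W[1]-hard parameterized by $s$, even if $d=4$ and hence $\delta_{max}\le4$. Unless ETH fails, these instances cannot be solved in time $f(s)|E|^{o(s)}$ for any computable $f$.*

Thus, trying all thresholds is optimal up to a constant factor in the exponent. Moreover, the tractability of one tree is lost as soon as a second tree is added.

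We then turn to approximation for ensembles. The problem $\mathrm{Gap}(\ell,d,\gamma)$ asks to distinguish, for data with $d$ features, whether the smallest $\ell$-ensemble has size at most $s$ or more than $s^\gamma$.

**Theorem 1.2.** *The following problems are NP-hard, and W[1]-hard parameterized by $s$:*

*(a) $\mathrm{Gap}(\ell,3,2-\varepsilon)$, for every odd $\ell\ge5$ and every $\varepsilon\in(0,1)$;*

*(b) $\mathrm{Gap}(\ell,\ell,r)$, for every integer $r\ge1$ and a suitable constant $\ell=2^{O(r)}$.*

By part (b), no FPT algorithm with parameter $s+d+\ell$ guarantees a size bounded by a fixed polynomial in the optimum, unless FPT = W[1].

With one feature, the optimum is the number of label changes. With two features, the $s$ tests of an optimal ensemble form a grid with $O(s^2)$ cells, so the algorithm of [10] finds a single tree of size $O(s^2)$. We show that the correct exponent is $3/2$.

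**Theorem 1.3.** *$\mathrm{Gap}(\ell,2,3/2-\varepsilon)$ is NP-hard for every odd $\ell\ge5$ and every $\varepsilon\in(0,1/2)$.*

**Theorem 1.4.** *Given a CI with two features and an integer $\ell$, one can compute, in time polynomial in the input size and $\ell$, an $\ell$-ensemble of size $O(s^{3/2}+\ell s)$ that classifies it, where $s$ is the optimum size.*

The gap reductions use a device of Gahlawat and Zehavi [7], who repeat an instance along one ordered feature so that a small tree must leave some copy uncut. We repeat an instance along all features. Every copy may then be cut, but in some copy each leaf is cut off in only a few features, and this restricts how the trees can vote.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. All intervals are intervals of integers unless stated otherwise.

**Classification Problems.** A CI with $d$ features is a finite set $E\subseteq\mathbb Z^d$, partitioned into *positive* examples (label 1) and *negative* examples (label 0). Only the order of the values of a feature matters. We may therefore describe these values by any finite linearly ordered set, identified with an interval of $\mathbb Z$. A *test* is a condition $x_i\le\theta$ with $\theta\in\mathbb Z$, and a *literal* is a test or its negation. A model *classifies* $E$ if it outputs the label of every example.

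**Models.** A *binary decision diagram* is a rooted acyclic digraph. Its sinks are labeled 0 or 1, and every other node carries a test and has one outgoing arc for each outcome. It is a *decision tree* if the digraph is a tree, possibly a single leaf. The *size* is the number of test nodes.

An *$\ell$-ensemble* is a sequence of $\ell$ decision trees. It outputs 1 if and only if at least $\lceil\ell/2\rceil$ of its trees do, and its size is the sum of their sizes, as in [11]. An $\ell$-ensemble of size $s$ has $s+\ell$ leaves. We write $\mathrm{opt}_\ell(E)$ for the minimum size of an $\ell$-ensemble that classifies $E$.

A *decision list* is a sequence of *rules* followed by a default label. Each rule is a conjunction of literals together with a label, and the first satisfied rule determines the output. A *decision set* is a decision list in which every rule has the label opposite to the default. Size is measured either as the number of literal occurrences, or as that number plus the number of rules. We treat both conventions.

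> **$\mathcal M$-Size**
> **Input:** A CI $E$ and an integer $s$.
> **Question:** Does some model in $\mathcal M$ of size at most $s$ classify $E$?

> **$\mathrm{Gap}(\ell,d,\gamma)$**
> **Input:** A CI $E$ with $d$ features and an integer $s$.
> **Task:** Distinguish $\mathrm{opt}_\ell(E)\le s$ from $\mathrm{opt}_\ell(E)>s^\gamma$.

**Parameterized Complexity.** A problem is FPT in a parameter $k$ if it can be solved in time $f(k)$ times a polynomial, for a computable $f$. See [4] for W[1]-hardness and the Exponential Time Hypothesis (ETH).

All our reductions start from Multicolored Clique. Its input is a graph $G$ whose vertices are partitioned into sets $V_1,\dots,V_k$, each identified with $[n]$, where $k,n\ge2$. It asks for pairwise adjacent vertices $v_1\in V_1,\dots,v_k\in V_k$.

**Proposition 2.1** (see [4]). *Multicolored Clique is NP-hard, and W[1]-hard parameterized by $k$. Unless ETH fails, it has no $f(k)n^{o(k)}$-time algorithm for any computable $f$.*

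**Variation and Boxes.** For a function $a$ on a finite set $X\subseteq\mathbb Z$, let $\mathrm{var}(a)$ be the sum of $|a(x)-a(x')|$ over consecutive elements $x,x'$ of $X$.

**Observation 2.2.** *Let $a:X\to\{0,\dots,\alpha\}$. The minimum total size of $\alpha$ trees on one feature whose outputs add up to $a$ is $\mathrm{var}(a)$.*

*Proof.* Each change of a tree's output between consecutive points needs its own test, which gives the lower bound. For the upper bound, let the $j$-th tree compute the indicator of $a(x)\ge j$, with one test per change. The variations of these indicators add up to $\mathrm{var}(a)$. ∎

A *box* is a product $B=B_1\times\dots\times B_d$ of possibly unbounded intervals. We identify a leaf with the box of points that reach it, so the leaves of a tree partition $\mathbb Z^d$. An interval *splits* another interval if it contains some but not all of its points. Note that an interval splits at most two members of any family of disjoint intervals. A box $B$ *cuts* a box $Q$ *in feature $i$* if $B\cap Q\neq\emptyset$ and $B_i$ splits $Q_i$.

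**Observation 2.3.** *If no leaf of a tree $T$ cuts a box $Q$ in two or more features, then the output of $T$ on $Q$ depends on at most one feature.*

*Proof.* Suppose that one leaf cuts $Q$ only in feature $i$ and another only in feature $j\ne i$. Then they have a common point in $Q$, which is impossible. Hence all leaves that cut $Q$ do so in the same feature, and this feature determines the leaf of every point of $Q$. ∎

## 3 Hardness with Four Features

In this section, we prove Theorem 1.1. Let $(G,k)$ be an instance of Multicolored Clique.

### 3.1 Construction

The features are $x_1,y_1,x_2,y_2$, with values in $\{0,\dots,2kn+1\}$. We view an example as a pair of intervals $I_\sigma=[x_\sigma,y_\sigma]$, one for each *side* $\sigma\in\{1,2\}$. The interval $I_\sigma$ is empty if $x_\sigma>y_\sigma$. Empty intervals with different endpoints count as different.

Write $\langle t,a\rangle=(t-1)n+a$. For $t\in[2k]$, the *zone* $Z_t$ is the interval $[\langle t,1\rangle,\langle t,n\rangle]$. The zones $Z_{2i-1}$ and $Z_{2i}$ both represent $V_i$.

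The negative examples are all pairs of empty intervals. There are three kinds of positive examples.

1. *Zone examples.* One interval is a zone, and the other is any empty interval.
2. *Consistency examples.* For $i\in[k]$, $t,t'\in\{2i-1,2i\}$, $\sigma\in\{1,2\}$, and $a\in\{0,\dots,n\}$, take
$$I_\sigma=[\langle t,1\rangle,\langle t,a\rangle],\qquad I_{3-\sigma}=[\langle t',a+1\rangle,\langle t',n\rangle].$$
3. *Non-edge examples.* For $i<j$ and non-adjacent $a\in V_i$ and $b\in V_j$, take
$$I_1=[\langle 2i-1,a+1\rangle,\langle 2i,a-1\rangle],\qquad I_2=[\langle 2j-1,b+1\rangle,\langle 2j,b-1\rangle].$$

Every positive example has a nonempty interval, so this defines a CI $E$. It has $O((kn)^4)$ examples. Intervals that span two copies of a vertex set are also used in hardness proofs for rectangle stabbing [5].

### 3.2 Some Observations

We begin with the forward direction.

**Lemma 3.1.** *If $G$ has a multicolored clique, then $E$ is classified by each of the following: a decision set with $4k$ rules and $8k$ literals, a binary decision diagram of size $8k$, and an $\ell$-ensemble of size $8k$ for every $\ell\ge2$.*

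*Proof.* Let $v_1,\dots,v_k$ be the clique. Put $p_t=\langle t,v_{\lceil t/2\rceil}\rangle$ and $P=\{p_1,\dots,p_{2k}\}$. Consider the function that outputs 1 if and only if $I_1\cup I_2$ meets $P$.

This function is correct on negative examples and on zone examples. It is correct on consistency examples, since $v_i\le a$ or $v_i\ge a+1$. For a non-edge example, we have $(a,b)\ne(v_i,v_j)$, say $a\ne v_i$. Then $p_{2i-1}\in I_1$ if $v_i>a$, and $p_{2i}\in I_1$ if $v_i<a$.

The positive rules $x_\sigma\le p_t\wedge y_\sigma\ge p_t$ form a decision set for this function. Next, let $T_\sigma$ be the tree that tests $x_\sigma\le p_1,\ x_\sigma\le p_2,\dots$ in turn. At the first success, say at $p_t$, it outputs whether $y_\sigma\ge p_t$. If no test succeeds, it outputs 0. This tree has size $4k$ and decides whether $I_\sigma$ meets $P$.

For the diagram, redirect the arcs entering the 0-leaves of $T_1$ to the root of $T_2$. For the ensemble, take $T_1$, $T_2$, $\lceil\ell/2\rceil-1$ constant trees with output 1, and $\lfloor\ell/2\rfloor-1$ constant trees with output 0. ∎

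Up to negation, every literal has the form $x_\sigma\le p$ or $y_\sigma\ge p$. We call $p$ its *position*. A *slot* is a pair consisting of a feature and a zone, so there are $8k$ slots. A literal belongs to a slot if it uses that feature and its position lies in that zone.

Fix a slot with side $\sigma$ and zone $Z_t$, and an empty interval $J$. The *$J$-pair* of the slot consists of two examples. The positive one has $I_\sigma=Z_t$ and $I_{3-\sigma}=J$. The negative one is obtained from it by changing only the feature of the slot: $x_\sigma$ becomes $\langle t,n+1\rangle$, or $y_\sigma$ becomes $\langle t,0\rangle$. The following is immediate.

**Observation 3.2.** *A literal distinguishes the two examples of a $J$-pair of a slot if and only if it belongs to that slot. Hence, every model that classifies $E$ uses a literal from every slot.*

### 3.3 W[1]-hardness Proof

The reverse direction does not depend on how a model combines its tests.

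**Lemma 3.3.** *If a model with at most $8k$ distinct tests classifies $E$, then $G$ has a multicolored clique.*

*Proof.* By Observation 3.2, the model has exactly one test in each slot and no other tests. Up to negation, write these as $x_\sigma\le\langle t,\alpha_{\sigma,t}\rangle$ and $y_\sigma\ge\langle t,\beta_{\sigma,t}\rangle$, where $\alpha_{\sigma,t},\beta_{\sigma,t}\in[n]$.

Call an interval *missed on side $\sigma$* if the tests of that side do not distinguish it from some empty interval with endpoints in $\{0,\dots,2kn+1\}$. No positive example has both of its intervals missed, since it would then receive the same output as a negative example.

If $\beta_{\sigma,t}<\alpha_{\sigma,t}$, then $Z_t$ is indistinguishable on side $\sigma$ from the empty interval $[\langle t,\alpha_{\sigma,t}\rangle,\langle t,\beta_{\sigma,t}\rangle]$. The zone examples exclude this, so $\alpha_{\sigma,t}\le\beta_{\sigma,t}$.

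Next, let $t,t'\in\{2i-1,2i\}$ and $\sigma'=3-\sigma$, and consider the consistency example with $a=\beta_{\sigma,t}-1$. Its interval $I_\sigma$ is missed, because lowering its right endpoint to $\langle t,0\rangle$ changes no test. If $\alpha_{\sigma',t'}\le a$, then $I_{\sigma'}$ is missed too, because raising its left endpoint to $\langle t',n+1\rangle$ changes no test. Hence $\beta_{\sigma,t}\le\alpha_{\sigma',t'}$. Together with the symmetric inequality, this gives
$$\alpha_{\sigma,t}\le\beta_{\sigma,t}\le\alpha_{\sigma',t'}\le\beta_{\sigma',t'}\le\alpha_{\sigma,t}.$$
Therefore, all eight numbers associated with $V_i$ have a common value $v_i$.

Thus the tests on each feature have the positions $P=\{\langle t,v_{\lceil t/2\rceil}\rangle:t\in[2k]\}$. An interval $[x,y]$ with $1\le x\le y$ that avoids $P$ is missed, since it is indistinguishable from $[x,x-1]$. If $v_i$ and $v_j$ were non-adjacent, then both intervals of their non-edge example would avoid $P$, a contradiction. ∎

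The next lemma handles the convention in which rules also count towards the size.

**Lemma 3.4.** *If a decision list classifies $E$ and has at most $12k$ literal occurrences and rules in total, then it has at most $8k$ literal occurrences.*

*Proof.* Call a literal occurrence *unique* if it belongs to a slot and is the only occurrence in that slot. We first show that a rule $R$ contains at most two unique occurrences.

Let $\xi$ be a unique occurrence in $R$, on side $\sigma$, and take any $J$-pair of its slot. By Observation 3.2, every other occurrence in the list has the same value on both examples. Since the two outputs differ, all other literals of $R$ hold on both examples, and $R$ determines the output on the example that satisfies $\xi$. This has two consequences.

First, $R$ has no literal from a slot of side $3-\sigma$, because each such literal is false for one of $J=[1,0]$ and $J=[2kn+1,2kn]$.

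Second, the label of $R$ determines the direction of $\xi$. If $R$ is positive, then $\xi$ has the form $x_\sigma\le p$ or $y_\sigma\ge p$, and otherwise it is the negation of such a condition. So if $R$ had two unique occurrences on the same feature, then one of them, say $\xi'$, would imply the other, say $\xi$. But $\xi'$ holds on both examples of a pair for $\xi$, whereas $\xi$ fails on one of them. Hence $R$ has at most two unique occurrences.

Now let $q\le8k$ be the number of unique occurrences. The list has at least $q+2(8k-q)$ literal occurrences and at least $q/2$ rules. Hence $16k-q/2\le12k$, which forces $q=8k$. So there are at least $4k$ rules, and at most $8k$ literal occurrences. ∎

*Proof of Theorem 1.1.* Set $s=12k$ for decision sets and lists if rules are counted, and $s=8k$ in all other cases. By Lemmas 3.1, 3.3, and 3.4, $(E,s)$ is a Yes-instance if and only if $(G,k)$ is. The construction takes polynomial time and $s=O(k)$, so both statements follow from Proposition 2.1. ∎

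## 4 Parameterized Inapproximability for Ensembles

Throughout this section, $\ell=2h+1$ is a constant with $h\ge2$. To obtain a gap, we need reductions whose soundness rests on the number of trees and not on an exact count of tests.

### 4.1 Construction

We first express Multicolored Clique by a formula, using the standard order encoding [17].

**Lemma 4.1.** *From $(G,k)$, one can compute in polynomial time a 3-CNF formula $\varphi$ and an order of its variables such that $\varphi$ is satisfiable if and only if $G$ has a multicolored clique. Moreover, every satisfying assignment changes value at most $2k^2$ times along the order.*

*Proof.* For each $i$, introduce a sequence of variables $z^i_0,\dots,z^i_n$. For each $i<j$, let $e_1,\dots,e_q$ be the edges between $V_i$ and $V_j$, and introduce a sequence $z^{ij}_0,\dots,z^{ij}_q$. Add clauses saying that, in each sequence, the first variable is false, the last is true, and each variable implies the next. The first true variable of a sequence then selects a vertex or an edge.

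For each edge $e_t$ with endpoint $a\in V_i$, add the clauses
$$(z^{ij}_{t-1}\vee\neg z^{ij}_t\vee z^i_a)\quad\text{and}\quad(z^{ij}_{t-1}\vee\neg z^{ij}_t\vee\neg z^i_{a-1}),$$
and do the same for its endpoint in $V_j$. These clauses say that the endpoints of every selected edge are selected. Pad shorter clauses by repeating a literal.

Order the variables sequence by sequence. There are at most $k^2$ sequences, and a satisfying assignment changes value once inside each. ∎

Let $\Lambda$ be the set of all variables of $\varphi$ and their negations. In the rest of the paper, *literal* means an element of $\Lambda$. We list the variables in order, followed by their negations in the same order. Let $\Lambda^+=\{\lambda^+:\lambda\in\Lambda\}$ be an ordered copy of $\Lambda$. Define the following ordered sets, with their parts in the order written:
$$U=\{0,\dots,h\}\cup\Lambda\cup\Lambda^+,\qquad W=\{0,1\}\cup\Lambda.$$

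We construct a CI $E_0\subseteq U\times U\times W$. A *solution* of $E_0$ is a pair of functions $a:U\to\{0,\dots,h\}$ and $c:W\to\{0,1\}$ that map every number to itself and satisfy
$$a(u)+c(w)>a(v)\iff(u,v,w)\text{ is positive}\qquad\text{for all }(u,v,w)\in E_0.$$

First, $E_0$ contains every triple $(p,q,b)$ with $p,q\in\{0,\dots,h\}$ and $b\in\{0,1\}$, and this triple is positive if and only if $p+b>q$. The remaining triples are as follows.

| For each | Positive | Negative | Condition on a solution |
|---|---|---|---|
| $u\in U$ | $(u,u,1)$ | $(u,u,0)$ | none |
| $\lambda\in\Lambda$ | $(1,\lambda,\lambda)$ | $(0,\lambda,\lambda)$ | $a(\lambda)=c(\lambda)$ |
| $\lambda\in\Lambda$ | $(\lambda,0,\neg\lambda)$ | $(\lambda,1,\neg\lambda)$ | $a(\lambda)+c(\neg\lambda)=1$ |
| $\lambda\in\Lambda$ | $(2,\lambda^+,\lambda)$ | | $a(\lambda^+)\le1+c(\lambda)$ |
| clause $\lambda_1\vee\lambda_2\vee\lambda_3$ | | $(\neg\lambda_1,\lambda_3^+,\neg\lambda_2)$ | $a(\neg\lambda_1)+c(\neg\lambda_2)\le a(\lambda_3^+)$ |

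No triple receives both labels.

Finally, we define replication. Let $E'$ be a CI in a product $A_1\times\dots\times A_d$ of finite ordered sets. In its *$N$-fold replication*, feature $i$ takes values in $[N]\times A_i$, ordered lexicographically. For every $e\in E'$ and all $t_1,\dots,t_d\in[N]$, the replication contains the example $((t_1,e_1),\dots,(t_d,e_d))$ with the label of $e$. Fixing $t_1,\dots,t_d$ gives a box, which we call a *window*. Each of the $N^d$ windows contains a copy of $E'$.

### 4.2 Some Observations

**Observation 4.2.** *If an ensemble has fewer than $(N/2d)^{r+1}$ leaves, then there is a window that every leaf cuts in at most $r$ features.*

*Proof.* In each feature $i$, a leaf splits at most two of the sets $\{t\}\times A_i$. Hence, it cuts at most $\binom d{r+1}2^{r+1}N^{d-r-1}$ windows in more than $r$ features. The sum over all leaves is less than $N^d$. ∎

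**Lemma 4.3.** *If $E_0$ has a solution, then $\varphi$ is satisfiable. If $\varphi$ is satisfiable, then $E_0$ has a solution with $\mathrm{var}(a)\le8k^2+2h+6$ and $\mathrm{var}(c)\le4k^2+3$.*

*Proof.* In a solution, the second and third rows of the table give $c(\lambda)+c(\neg\lambda)=1$, so $c$ is a truth assignment. The last two rows then give $c(\neg\lambda_1)+c(\neg\lambda_2)\le1+c(\lambda_3)$ for each clause. This says that the clause is satisfied.

Conversely, take a satisfying assignment. Let $a(\lambda)=c(\lambda)$ be the truth value of $\lambda$, and let $a(\lambda^+)=1+c(\lambda)$. Then all conditions hold.

Along $U$, the numbers and the step after them contribute at most $2h$ to $\mathrm{var}(a)$. The four runs of literals contribute at most $2k^2$ each, and the three steps between the runs at most 2 each. Along $W$, there are two such runs and three further steps of size at most 1. ∎

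For a solution, an example $(u,v,w)$ is positive if and only if
$$a(u)+(h-a(v))+c(w)\ge h+1.\tag{1}$$
The left side is a count of $h+h+1=\ell$ votes. The next lemma is a converse. It allows the votes to vary with two indices, which will be needed in Section 5. Let $m=|W|$, and list $W$ as $w_0=0,\ w_1=1,\ w_2,\dots,w_{m-1}$, with indices in $\mathbb Z_m$.

**Lemma 4.4.** *For $i,j\in\mathbb Z_m$, let $A_i:U\to\{0,\dots,\alpha_i\}$ and $B_j:U\to\{0,\dots,\beta_j\}$ be functions, and let $C_{i,j}$ be an integer with $0\le C_{i,j}\le\ell-\alpha_i-\beta_j$. Suppose that, for all $i,j$ and every example $(u,v,w_{i+j})$ of $E_0$,*
$$A_i(u)+B_j(v)+C_{i,j}\ge h+1\iff(u,v,w_{i+j})\text{ is positive}.$$
*Then $\varphi$ is satisfiable.*

*Proof.* Let $j=-i$ and $0\le p<h$. The triple $(p+1,p,0)$ is positive, while $(p,p,0)$ and $(p+1,p+1,0)$ are negative. Hence $A_i(p+1)>A_i(p)$ and $B_j(p)>B_j(p+1)$. In particular, all $\alpha_i$ and all $\beta_j$ are at least $h$.

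Suppose that $\alpha_i\ge h+1$ for some $i$. Then, for every $j$, we have $\beta_j=h$, $B_j(0)=h$, and $C_{i,j}=0$. So $A_i(0)+B_j(0)+C_{i,j}$ is the same for $j=-i$ and for $j=1-i$. This is impossible, because $(0,0,0)$ is negative and $(0,0,1)$ is positive. Likewise, $\beta_j\ge h+1$ would give $A_i(0)=C_{i,j}=0$ for every $i$, with the same contradiction.

Thus $\alpha_i=\beta_j=h$ for all $i,j$. It follows that $C_{i,j}\in\{0,1\}$, and that $A_i(p)=p$ and $B_j(p)=h-p$ for $p\in\{0,\dots,h\}$. The triples $(0,0,0)$ and $(0,0,1)$ now give $C_{i,-i}=0$ and $C_{i+1,-i}=1$. For every $u\in U$, the triples $(u,u,0)$ and $(u,u,1)$ therefore give
$$A_i(u)+B_{-i}(u)\ \le\ h\ \le\ A_{i+1}(u)+B_{-i}(u).$$
So $A_i(u)\le A_{i+1}(u)$ for every $i\in\mathbb Z_m$. Since the indices are cyclic, all $A_i$ equal one function $a$, and then all $B_j$ equal $h-a$. With $c(w_j)=C_{0,j}$, the pair $(a,c)$ is a solution of $E_0$, and Lemma 4.3 applies. ∎

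### 4.3 Inapproximability with Three Features

*Proof of Theorem 1.2(a).* Decreasing $\varepsilon$ only strengthens the claim, so assume that $1/\varepsilon$ is an integer. Set
$$K=20k^2+6h+16,\qquad N=(40(K^2+\ell))^{1/\varepsilon},\qquad s=KN.$$
Let $E$ be the $N$-fold replication of $E_0$. The construction takes polynomial time, and $s$ depends only on $k$.

Suppose that $\varphi$ is satisfiable, and take the solution from Lemma 4.3. Use $h$ trees on the first feature to compute $a(u)$, $h$ trees on the second to compute $h-a(v)$, and one tree on the third to compute $c(w)$. By (1), this ensemble classifies $E$. By Observation 2.2, its size is at most
$$2N(\mathrm{var}(a)+h)+N(\mathrm{var}(c)+1)\le KN.$$

Conversely, suppose that an $\ell$-ensemble of size at most $s^{2-\varepsilon}$ classifies $E$. It has at most $(K^2+\ell)N^{2-\varepsilon}=N^2/40$ leaves. By Observation 4.2 with $r=1$ and Observation 2.3, there is a window on which every tree depends on at most one feature.

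Partition the trees into three groups according to this feature, placing constant trees arbitrarily. Let $\alpha$, $\beta$, and $\ell-\alpha-\beta$ be the sizes of the groups, and let $A$, $B$, and $C$ be their vote counts on the window. Apply Lemma 4.4 with $\alpha_i=\alpha$, $\beta_j=\beta$, $A_i=A$, $B_j=B$, and $C_{i,j}=C(w_{i+j})$. It shows that $\varphi$ is satisfiable. Lemma 4.1 and Proposition 2.1 finish the proof. ∎

### 4.4 Inapproximability within Every Polynomial

Fix $r\ge1$, and let $J=r5^r$, $h=100J^2$, and $d=\ell=2h+1$. We use a different base instance $E_1\subseteq W^d$, which consists of the following words.

1. Every word in $\{0,1\}^d$, labeled by its majority value.
2. Every word with $h$ ones, the three literals of a clause of $\varphi$, and zeros elsewhere. These words are positive.
3. Every word with $h-1$ ones, two literals $\lambda$ and $\neg\lambda$, and zeros elsewhere. These words are negative.

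**Lemma 4.5.** *If an $\ell$-ensemble classifies $E_1$ and every leaf cuts $W^d$ in at most $r$ features, then $\varphi$ is satisfiable.*

*Proof.* Let $F(x)$ be the number of trees that output 1 on $x$. Write $x[i\leftarrow w]$ for the word $x$ with its $i$-th entry replaced by $w$.

Let $S\subseteq W$ with $|S|\le5$. A leaf that meets $S^d$ contains at least a $5^{-r}$ fraction of it, so each tree has at most $5^r$ such leaves. Hence, each tree restricted to $S^d$ depends on at most $J$ features.

First take $S=\{0,1\}$, and let $H$ be the set of features on which more than $12J$ of the restricted trees depend. Then $|H|\le\ell/12\le h/4$. Let $\mathcal C$ be the set of words in $\{0,1\}^d$ that are 1 on all of $H$.

**Claim 4.6.** *For $x\in\mathcal C$, the value $F(x)$ is the number of ones in $x$.*

*Proof of the claim.* Let $i\notin H$ and $x\in\mathcal C$. The difference $\partial_i(x)=F(x[i\leftarrow1])-F(x[i\leftarrow0])$ depends on at most $12J^2$ entries of $x$. Since $|H|+12J^2<h$, we can change $x$ within $\mathcal C$, keeping $\partial_i(x)$, so that the number of ones outside position $i$ becomes $h$, or alternatively $h+1$.

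With $h$ ones, $x[i\leftarrow0]$ is negative and $x[i\leftarrow1]$ is positive. So $\partial_i\ge1$ on all of $\mathcal C$, for every $i\notin H$.

With $h+1$ ones, the word $x'=x[i\leftarrow0]$ satisfies $F(x')\ge h+1$. Turn its $h$ zeros into ones one at a time, starting with position $i$. Each step raises $F$ by at least 1, and $F$ never exceeds $2h+1$. So $F(x')=h+1$, and each step raises $F$ by exactly 1. Hence $\partial_i=1$ on $\mathcal C$ for every $i\notin H$, and the claim follows. ∎

Fix $x\in\mathcal C$ with exactly $h$ ones. For each zero position $i$ of $x$ and each literal $\lambda$, let $\Delta_i(\lambda)=F(x[i\leftarrow\lambda])-h$, which is an integer. Call $\lambda$ *popular* if $\Delta_i(\lambda)\ge1$ for at least half of the $h+1$ zero positions.

We need a way to combine changes at several positions. Fix $S\supseteq\{0,1\}$ with $|S|\le5$. Call two features *linked* if they are equal or some tree restricted to $S^d$ depends on both. There are at most $\ell(J^2+1)\le6hJ^2$ linked ordered pairs.

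Given three sets of at least $h/2$ features each, draw one feature from each, uniformly and independently. The probability that some two of them are linked is at most $3\cdot6hJ^2/(h/2)^2=0.72$. So the three sets have pairwise unlinked representatives. If we change $x$ at these three positions to values in $S$, then the effects on $F$ add up, because each tree is affected by at most one of the changes.

Suppose that a clause has no popular literal. Let $S$ consist of 0, 1, and its literals. Place its three literals at pairwise unlinked zero positions where their $\Delta$-values are at most 0. This gives a positive example with $F\le h$, a contradiction.

Suppose that both $\lambda$ and $\neg\lambda$ are popular, and let $S=\{0,1,\lambda,\neg\lambda\}$. Choose pairwise unlinked $i,j,p$ with $\Delta_i(\lambda)\ge1$, $\Delta_j(\neg\lambda)\ge1$, $x_p=1$, and $p\notin H$. Place $\lambda$, $\neg\lambda$, and 0 at these positions. By Claim 4.6, the last change lowers $F$ by exactly 1. This gives a negative example with $F\ge h+1$, again a contradiction.

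Therefore, some assignment makes all popular literals true, and it satisfies $\varphi$. ∎

*Proof of Theorem 1.2(b).* Set $K=d(4k^2+4)$, $N=2(2d)^{r+1}(K^r+\ell)$, and $s=KN$. Let $E$ be the $N$-fold replication of $E_1$. As $d$ is a constant, the construction takes polynomial time, and $s$ depends only on $k$.

If $\varphi$ is satisfiable, then take $c$ from Lemma 4.3, and let the $i$-th tree output $c(w)$ when feature $i$ has the value $(t,w)$. This ensemble classifies $E$ and has size at most $dN(\mathrm{var}(c)+1)\le s$.

Conversely, an ensemble of size at most $s^r$ has at most $(K^r+\ell)N^r<(N/2d)^{r+1}$ leaves. If it classifies $E$, then Observation 4.2 gives a window to which Lemma 4.5 applies, so $\varphi$ is satisfiable. ∎

## 5 Ensembles with Two Features

We call the two features $x$ and $y$.

### 5.1 Hardness below the Exponent 3/2

We reuse $E_0$ from Section 4.1. No feature is left for the third coordinate $w$, so we encode it in the coarse position of an example.

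**Construction.** Let $\ell=2h+1\ge5$, and assume that $1/\varepsilon$ is an integer. Set
$$K=\ell|U|^2,\qquad N=(40(K^2+\ell))^{1/\varepsilon},\qquad s=KN^2.$$
Both features take values in $[N]\times\mathbb Z_m\times[N]\times U$, ordered lexicographically. The point
$$\big((I,i,t,u),\ (I',j,t',v)\big)$$
is an example of $E$ if and only if $(u,v,w_{i+j})\in E_0$, and it has the label of that triple. The construction takes polynomial time.

In this subsection, a *window* is a box obtained by fixing $I$ and $I'$. A *block* is an interval of values of one feature, obtained by fixing the first three components.

**Lemma 5.1.** *If $\varphi$ is satisfiable, then $\mathrm{opt}_\ell(E)\le s$.*

*Proof.* Let $(a,c)$ be a solution of $E_0$. Use $h$ trees on $x$ to compute $a(u)$, and $h$ trees on $y$ to compute $h-a(v)$. Each of them needs at most $N^2m|U|$ tests. The last tree determines $(I,i)$ and $(I',j)$ and outputs $c(w_{i+j})$, using $(Nm)^2$ leaves. By (1), the ensemble classifies $E$. Since $m\le|U|$, its size is at most $s$. ∎

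**Lemma 5.2.** *If an $\ell$-ensemble with fewer than $N^3/8$ leaves classifies $E$, then $\varphi$ is satisfiable.*

*Proof.* Each leaf cuts at most four of the $N^2$ windows in both features. Hence, some window $Q=Q_x\times Q_y$ is cut in both features by fewer than $N/2$ leaves of the ensemble. Call these the *corner leaves*.

The $x$-intervals of the corner leaves split fewer than $N$ blocks in total. So, for each $i\in\mathbb Z_m$, we can choose a block $X_i\subseteq Q_x$ with second component $i$ that none of them splits. Choose blocks $Y_j\subseteq Q_y$ in the same way.

Call a tree $T$ *vertical at $i$* if it has a leaf $B$ that meets $Q$ and whose $x$-interval splits $X_i$. Such a leaf cuts $Q$ in $x$ and is not a corner leaf, so its $y$-interval contains $Q_y$. Now let $B'$ be another leaf of $T$ that meets $X_i\times Q_y$. Since $B'$ is disjoint from $B$, their $x$-intervals are disjoint. Thus the $x$-interval of $B'$ also splits $X_i$, and so its $y$-interval also contains $Q_y$. Therefore, the output of $T$ on $X_i\times Q_y$ depends only on $x$.

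Define *horizontal at $j$* symmetrically. The output of such a tree on $Q_x\times Y_j$ depends only on $y$.

No tree is both vertical at some $i$ and horizontal at some $j$. Indeed, it would have one leaf that cuts $Q$ only in $x$ and another that cuts $Q$ only in $y$, and these would intersect. Moreover, a tree that is neither vertical at $i$ nor horizontal at $j$ is constant on $X_i\times Y_j$, because any of its leaves that meets this box contains it.

Let $\alpha_i$ be the number of trees that are vertical at $i$, and let $A_i:U\to\{0,\dots,\alpha_i\}$ be their vote count along $X_i$. Define $\beta_j$ and $B_j$ in the same way from the trees that are horizontal at $j$. Let $C_{i,j}$ be the vote count of the remaining $\ell-\alpha_i-\beta_j$ trees on $X_i\times Y_j$. This box contains a copy of every example $(u,v,w_{i+j})$ of $E_0$, so Lemma 4.4 applies. ∎

*Proof of Theorem 1.3.* An $\ell$-ensemble of size at most $s^{3/2-\varepsilon}$ has at most $(K^2+\ell)N^{3-2\varepsilon}<N^3/8$ leaves. The theorem follows from Lemmas 4.1, 5.1, and 5.2 and Proposition 2.1. ∎

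### 5.2 A Matching Algorithm

Call an ensemble *additive* if each of its trees tests at most one feature. For a CI $E'$ with two features, let $\mathrm{add}(E')$ be the minimum size of an additive $\ell$-ensemble that classifies $E'$, or $\infty$ if there is none. We show that this value can be computed exactly, and that every ensemble can be divided into additive pieces at moderate cost.

**Lemma 5.3.** *The value $\mathrm{add}(E')$, and an ensemble that attains it when it is finite, can be computed in time polynomial in the input size and $\ell$.*

*Proof.* We try every number $\alpha\in\{0,\dots,\ell\}$ of trees on feature $x$. The other $\ell-\alpha$ trees are on feature $y$. Let $X$ and $Y$ be the sets of values of the two features in $E'$. Let $a(x)$ count the trees of the first kind that output 1, and let $b(y)$ count the trees of the second kind that output 0. Put $\tau=\lceil\ell/2\rceil-(\ell-\alpha)$.

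By Observation 2.2, we must minimize $\mathrm{var}(a)+\mathrm{var}(b)$ over integer functions with $0\le a\le\alpha$ and $0\le b\le\ell-\alpha$, subject to
$$a(x)-b(y)\ge\tau\ \text{ for positive }(x,y),\qquad a(x)-b(y)\le\tau-1\ \text{ for negative }(x,y).$$
Without integrality, this is a linear program. If it is feasible, we round an optimal solution by the standard method of a common random shift (see [2]). That is, we draw a real $\theta\in[0,1)$ uniformly and replace every value $z$ by $\lfloor z+\theta\rfloor$.

This preserves integer bounds on values and on their differences, so the rounded solution is feasible. Rounding is monotone and $\lfloor z+\theta\rfloor$ has expectation $z$. Hence $|\lfloor z+\theta\rfloor-\lfloor z'+\theta\rfloor|$ has expectation $|z-z'|$, and the expected objective equals the fractional optimum. There are at most $|X|+|Y|+1$ different roundings, and we take the best one. ∎

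We use these ensembles as the base case of a dynamic program over boxes, like the one for single trees in [10]. For every nonempty set $E'$ that is the intersection of $E$ with a box, define
$$\mathrm{cost}(E')=\min\Big\{\mathrm{add}(E'),\ \min_{(E'_1,E'_2)}\big(\ell+\mathrm{cost}(E'_1)+\mathrm{cost}(E'_2)\big)\Big\},\tag{2}$$
where $(E'_1,E'_2)$ ranges over the partitions of $E'$ into two nonempty parts by one test.

To bound this quantity, we use the partition of the plane that Overmars and Yap [15] introduced for Klee's measure problem.

**Lemma 5.4.** *If $s=\mathrm{opt}_\ell(E)$, then $\mathrm{cost}(E)=O(s^{3/2}+\ell s)$.*

*Proof.* If $s=0$, then $\mathrm{cost}(E)=0$, so let $s\ge1$. In an optimal ensemble, the trees with at least one test have at most $2s$ leaves in total. Regard these leaves as possibly unbounded rectangles whose sides lie on half-integer lines. Counted with multiplicity, they have at most $4s$ horizontal and at most $4s$ vertical sides.

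Let $g=\lceil2\sqrt s\,\rceil$. Sort the horizontal sides by height, and draw a full horizontal line through every $g$-th one. This gives at most $g+1$ *bands*, each with fewer than $g$ horizontal sides strictly inside it.

In each band, consider the leaves that own these sides, and divide the band along the lines of their vertical sides. This gives fewer than $2g$ *cells* per band. Hence, the total number $M$ of cells is at most $2g(g+1)=O(s)$.

A leaf that cuts a cell $Q$ in $y$ has a horizontal side strictly inside the band of $Q$. Its vertical sides were therefore used to divide that band, so it does not cut $Q$ in $x$. By Observation 2.3, every tree depends on at most one feature on $Q$. Its output changes only across sides of its leaves. Thus, by Observation 2.2, $\mathrm{add}(E\cap Q)$ is at most the number of sides whose lines pass through the interior of $Q$.

Each cell is charged for fewer than $g$ horizontal sides. Each vertical side is charged to at most one cell per band. Consequently,
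$$\sum_Q\mathrm{add}(E\cap Q)\le gM+4s(g+1)=O(s^{3/2}).$$

The cells arise from $M-1$ successive splits by tests, first into bands and then within each band. Apply (2) along these splits, skipping those that leave one part without examples. This gives
$$\mathrm{cost}(E)\le\ell(M-1)+\sum_Q\mathrm{add}(E\cap Q)=O(s^{3/2}+\ell s).\qquad∎$$

*Proof of Theorem 1.4.* There are $O(|E|^4)$ sets $E'$ in (2), each with $O(|E|)$ partitions. By Lemma 5.3, we can evaluate (2) in polynomial time, in order of increasing $|E'|$. All values are finite, since $\mathrm{add}(E')=0$ when $|E'|=1$.

Along the way, we construct an $\ell$-ensemble of size $\mathrm{cost}(E')$ for each $E'$. If the minimum is attained by $\mathrm{add}(E')$, we use Lemma 5.3. Otherwise, the $j$-th tree has the chosen test at its root, and its subtrees are the $j$-th trees for $E'_1$ and $E'_2$. This adds $\ell$ tests and classifies $E'$. The size bound follows from Lemma 5.4. ∎

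## 6 Conclusion

The domain size can be dropped from the parameter when learning one decision tree. We showed that, unless FPT = W[1], it cannot be dropped for decision sets, decision lists, binary decision diagrams, or ensembles of two or more trees, even with four features. For ensembles with a prescribed number of trees, the hardness persists under polynomial relaxations of the size bound. With two features and a fixed odd number $\ell\ge5$ of trees, the best exponent achievable in polynomial time is exactly $3/2$, unless P = NP.

In the reduction for Theorem 1.3, $s$ grows with the size of the graph, so it gives only NP-hardness. Moreover, a reduction that only counts distinct tests, as in Lemma 3.3, cannot work in the plane unless FPT = W[1], because a smallest separating set of tests can be found there in FPT time [12].

**Question 6.1.** *Is learning a smallest $\ell$-ensemble FPT in $s$ when there are two features?*

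Our gap results do not cover $\ell=3$, and they do not apply when the learner may use more trees than the ensemble it is compared with. It also remains to determine how the best exponent grows with $d$. Theorem 1.2(b) gives a lower bound of $\Omega(\log d)$, while learning a single tree gives an upper bound of $d$.
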